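# Order-Invariant Bayesian Networks: Three States Suffice Exactly for Quasi-Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The skeleton of a Bayesian network usually depends on the order of the variables. Kikuya's (2021) analysis of constraint-based learning of augmented naive Bayes classifiers uses an assumption which, as we show, says exactly that it does not. We ask how many states per variable are needed for this to happen with a given skeleton. Binary variables are known to allow only disjoint unions of cliques. We prove that ternary variables allow exactly the quasi-line graphs, in which every neighborhood is a union of two cliques. More generally, a class of skeletons can be obtained with boundedly many states if and only if its neighborhoods are covered by boundedly many cliques. Every graph of maximum degree $\Delta$ can be obtained with $\Delta+1$ states, and this is optimal for every triangle-free graph.

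# Chapter 1. Introduction

A Bayesian network describes the joint distribution of discrete variables by a directed acyclic graph (DAG). Given an order of the variables, one builds it by assigning to each variable a minimal set of predecessors that makes its other predecessors irrelevant (Pearl, 1988). A poor order can turn a sparse network into a dense one. This matters for the augmented naive Bayes (ANB) classifier (Friedman, Geiger, & Goldszmidt, 1997), which forces the class variable to come first. Sugahara and Ueno (2021) learn ANBs by exact score maximization. To handle more variables, Kikuya (2021) and Sugahara, Kishida, Kato, and Ueno (2022) adapt the constraint-based RAI algorithm (Yehezkel & Lerner, 2009).

Kikuya's consistency proof is given under an unusual assumption. Adjacent variables are dependent given every conditioning set, and nonadjacent variables are independent given *every* conditioning set. This differs from faithfulness, and faithfulness cannot replace it (Chapter 4). It has a simple meaning, however: every variable order gives the same skeleton. We therefore ask which skeletons can be order-invariant when each variable has at most $r$ states.

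Earlier work answers the smallest cases. On an induced path $u-v-w$, the assumption violates weak transitivity. This is impossible when $v$ is binary or the distribution is regular Gaussian (Pearl, 1988; Boege, Kahle, Kretschmer, & Röttger, 2023, Example 2.15), so only disjoint unions of cliques occur in those settings. Birch (1963) showed that the violation is possible when $v$ has three states. On longer paths, the required independences are those of one-dependent Markov chains (Aaronson, Gilat, & Keane, 1992).

For a general graph, one can cover the edges by cliques and let each clique share a random bit. However, some $n$-vertex graphs that are unions of two cliques force a vertex into $\Omega(n/\log n)$ members of any such cover (Javadi, Maleki, & Omoomi, 2012). This construction then uses $2^{\Omega(n/\log n)}$ states. We know of no earlier characterization for any $r\ge3$.

In this paper, we prove that three states suffice for a graph if and only if it is quasi-line (Theorem 3.1). This includes the graphs just mentioned. The proof combines a new ternary construction with the structure theorem of Chudnovsky and Seymour (2012). We also determine the exact number of states for all triangle-free graphs (Theorem 3.2) and characterize the graph classes that need boundedly many states (Theorem 3.3). Finally, we show that the formula suggested by the exact results fails in general (Theorem 4.1), and we derive consequences for ANB learning.

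# Chapter 2. Bayesian Network

## 1. Order-invariant structures

Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices. We write $N(v)$ for the neighborhood of $v$ and put $N[v]=N(v)\cup\{v\}$. A *stable* set is a set of pairwise nonadjacent vertices. A vertex is *simplicial* if its neighborhood is a clique.

Let $P$ be a distribution of finite-valued variables $(X_v)_{v\in V}$. Zero probabilities are allowed. We write $I_P(u,v\mid Z)$ when $X_u$ and $X_v$ are independent given $X_Z$. Equivalently, for each value $z$, the matrix $\big(P(x_u,x_v,z)\big)_{x_u,x_v}$ has rank at most one.

**Assumption 2.1** (Kikuya, 2021, Assumption 2.1) *For all distinct $u,v$ and all $Z\subseteq V\setminus\{u,v\}$,*
$$I_P(u,v\mid Z)\iff uv\notin E.$$

**Definition 2.1** *$P$ realizes $G$ if Assumption 2.1 holds, and $P$ respects $G$ if its implication "$\Leftarrow$" holds. Let $r(G)$ be the least $r$ such that some distribution with at most $r$ states per variable realizes $G$.*

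We use two elementary facts. First, suppose that $P$ respects $G$ and $v\notin W$. Removing the nonneighbors of $v$ one at a time gives
$$P(x_v\mid x_W)=P(x_v\mid x_{W\cap N(v)})\qquad\text{whenever }P(x_W)>0. \tag{2.1}$$

Second, suppose that every marginal $P(x_W)$ is a product of factors, each depending only on a clique. Then $P$ respects $G$, because for nonadjacent $u,v$ and $W=Z\cup\{u,v\}$ no factor involves both $x_u$ and $x_v$.

A DAG is an *I-map* of $P$ if its d-separations are independences of $P$, or equivalently if $P$ factorizes along it. It is *minimal* if deleting any edge destroys this property.

**Theorem 2.1** *$P$ realizes $G$ if and only if every acyclic orientation of $G$ is a minimal I-map of $P$.*

**Proof:** Suppose that $P$ realizes $G$. By the chain rule and (2.1), $P$ factorizes along every acyclic orientation. If an edge $uv$ is deleted, some set d-separates $u$ and $v$, so the result is not an I-map.

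For the converse, take $u,v,Z$ and orient $G$ by an order that starts with $Z$, then $u$, then $v$. If $uv\notin E$, then $P(x_v\mid x_u,x_Z)$ does not depend on $x_u$. Hence $P$ respects $G$. If $uv\in E$ and $I_P(u,v\mid Z)$ held, then (2.1) would give $P(x_v\mid x_u,x_Z)=P(x_v\mid x_{Z\cap N(v)})$. The edge $u\to v$ could then be deleted, contrary to minimality. □

## 2. Quasi-line graphs

Let $\theta(G)$ be the least $k$ such that every neighborhood is covered by $k$ cliques. The graphs with $\theta(G)\le1$ are the disjoint unions of cliques. The graphs with $\theta(G)\le2$ are called *quasi-line*. Their structure is described by two notions.

**Definition 2.2** *$G$ is a fuzzy circular interval graph if there are a map $\varphi$ from $V$ to a circle and a finite set of closed arcs with the following properties.*

1. *Each arc has two distinct ends, and no point is an end of two arcs.*
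2. *Distinct vertices with the same image are adjacent.*
3. *If $u,v$ are adjacent, some arc contains $\varphi(u)$ and $\varphi(v)$.*
4. *If distinct $u,v$ are nonadjacent, every arc containing $\varphi(u)$ and $\varphi(v)$ has them as its two ends.*

For example, any graph whose vertex set is a union of two cliques is of this kind. One uses a single arc and places one clique at each end.

**Definition 2.3** *Let $S$ be a stable set of simplicial vertices of a graph $H$, partitioned into classes called hubs. Gluing deletes $S$ and, for each hub $h$, makes $K_h=\bigcup_{e\in h}N_H(e)$ a clique.*

**Theorem 2.2** (Chudnovsky & Seymour, 2005, 2012) *Every connected quasi-line graph is a fuzzy circular interval graph or is obtained by gluing from a disjoint union of such graphs.*

The proof is in Chudnovsky and Seymour (2012). Their second case is more specific: the glued graphs are fuzzy linear interval strips, and $S$ consists of the ends of the strips. We need only the form above.

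# Chapter 3. Proposed Construction

## 1. Constructing ternary distributions

Let $G$ be a fuzzy circular interval graph. A *block* is a nonempty fiber of $\varphi$. Traverse all arcs clockwise. A block is *exclusive* if it lies at the first end of an arc, and *free* otherwise.

For a block $Q$, take the arc containing it that extends farthest clockwise from it. Let $Q_1,\dots,Q_\ell$ be the blocks that follow $Q$ in this arc, in order. If there is no such arc, put $\ell=0$. Every edge between different blocks joins some block $Q$ to one of its $Q_j$. By Definition 2.2, each block $Q$ satisfies one of the following.

- **(A)** $Q\cup Q_1\cup\dots\cup Q_\ell$ is a clique.
- **(B)** $Q$ is exclusive, $Q_\ell$ is free, and every nonadjacent pair in this union lies between $Q$ and $Q_\ell$.

Choose parameters $p_v\ge0$ with $\sum_vp_v\le1$, and $t_u,t_{uv}\in[-1/n,1/n]$. Generate $X\in\{0,+1,-1\}^V$ as follows.

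(1) Draw activities $a_v\in\{0,1\}$ with $P(a_v=1)=p_v$, independently for different blocks. Inside a free block they are independent. Inside an exclusive block at most one vertex is active.

(2) Draw an independent uniform sign $\xi_Q$ for each block.

(3) For $u\in Q$, put
$$\mu_u=t_u\xi_Q+\sum_{j=1}^{\ell}\mathbf 1[Q_1,\dots,Q_{j-1}\text{ have no active vertex}]\sum_{v\in Q_j\cap N(u)}t_{uv}a_v. \tag{3.1}$$

(4) If $a_u=0$, set $X_u=0$. Otherwise set $X_u=\pm1$ with probability $(1\pm\mu_u)/2$, independently for different $u$.

The sign of a vertex reads activities only as far as the next active block. Thus no unobserved activity is read by two different blocks that are observed to be active. This is what preserves independence under marginalization.

**Lemma 3.1** *For all values of the parameters, this distribution respects $G$.*

**Proof:** Fix $W$ and $x_W$. Let $\mathcal E$ be the event that $a_w=|x_w|$ for all $w\in W$. Its probability is a product $\prod_Q\pi_Q(x_{W\cap Q})$ over blocks, and blocks are cliques. Suppose first that $P(\mathcal E)>0$.

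Call a block *marked* if it contains some $w\in W$ with $x_w\ne0$. Then
$$P(x_W)=P(\mathcal E)\,\mathbb E\Big[\prod_{Q\text{ marked}}F_Q\;\Big|\;\mathcal E\Big],\qquad F_Q=\prod_{u\in W\cap Q,\ x_u\ne0}\frac{1+x_u\mu_u}{2}.$$
Given $\mathcal E$, the activities of different blocks and the signs $\xi_Q$ are still independent. On $\mathcal E$, the variable $F_Q$ depends only on $\xi_Q$ and on the activities in the blocks after $Q$, up to and including the next marked block. These sets of blocks are disjoint for different marked $Q$. Hence
$$P(x_W)=\prod_Q\pi_Q\,g_Q,\qquad g_Q=\mathbb E[F_Q\mid\mathcal E], \tag{3.2}$$
where $g_Q=1$ for unmarked $Q$. The factor $g_Q$ involves only the coordinates of $x_W$ in $Q\cup Q_1\cup\dots\cup Q_\ell$.

1. In case (A), this set is a clique.
2. In case (B), at most one $u\in W\cap Q$ has $x_u\ne0$. So $g_Q=\prod_{u\in W\cap Q}g_u$, where $g_u=1$ if $x_u=0$ and $g_u=(1+x_u\mathbb E[\mu_u\mid\mathcal E])/2$ otherwise. Moreover,
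$$\mathbb E[\mu_u\mid\mathcal E]=\sum_{j=1}^\ell\ \prod_{i<j}P(Q_i\text{ has no active vertex}\mid\mathcal E)\sum_{v\in Q_j\cap N(u)}t_{uv}P(a_v=1\mid\mathcal E).$$
Since $Q_\ell$ is free, for $v\in Q_\ell$ the last probability is $|x_v|$ if $v\in W$ and $p_v$ otherwise. Thus $g_u$ depends only on the clique $\{u\}\cup Q_1\cup\dots\cup Q_{\ell-1}\cup(Q_\ell\cap N(u))$.

If $P(\mathcal E)=0$, some $\pi_Q$ vanishes, so the factorization remains valid when undefined factors are set to zero. Every marginal therefore factorizes over cliques. □

## 2. Realization with minimum number of states

We first prove three lemmas. For gluing, it is useful to have all dependences visible in one context.

**Definition 3.1** *A distribution $P$ that respects $G$ is an anchored realization if every variable has a state $0$ and the following hold.*

1. *$P(X_V=0)>0$.*
2. *For every edge $uv$ and every $Z\subseteq V\setminus\{u,v\}$, the matrix $P(x_u,x_v,X_Z=0)$ has rank at least two.*

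An anchored realization realizes $G$. A product of anchored realizations is an anchored realization of the disjoint union of their graphs.

We use the standard genericity argument. Consider a family of distributions that respect $G$ and are polynomial in a parameter whose range has nonempty interior. Each of the finitely many requirements of Definition 3.1 is witnessed by the nonvanishing of a polynomial. If each requirement holds for some parameter value, then all of them hold for a common value.

**Lemma 3.2** *Every fuzzy circular interval graph has an anchored realization with three states.*

**Proof:** The family of Section 1 is polynomial in its parameters and respects $G$ by Lemma 3.1. Taking all $p_v=0$ gives $P(X_V=0)>0$.

For an edge $uv$, take $p_u=p_v=1/2$ and all other $p_w=0$. Then $X_Z=0$ surely, so it suffices to make $X_u$ and $X_v$ dependent. All $t$-parameters not mentioned below are zero.

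1. If $u,v$ share an exclusive block, each is nonzero with probability $1/2$, but they are never both nonzero.
2. If they share a free block, take $t_u=t_v=1/n$. Then $\mathbb E[X_u]=0$ and $\mathbb E[X_uX_v]=1/(4n^2)$.
3. If $u\in Q$ and $v\in Q_j$, take $t_{uv}=1/n$. Then $\mathbb E[X_u\mid X_v]=|X_v|/(2n)$.

Genericity completes the proof. □

**Lemma 3.3** *Let $G$ be obtained from $H$ by gluing. If $H$ has an anchored realization $P$, then $G$ has one with the same state spaces. It is strictly positive if $P$ is.*

**Proof:** For $e\in S$ and a state $i$, let $f_{e,i}=\mathbf 1[X_e=i]-P(X_e=i)$. For each hub $h$, put
$$\psi_h=1+\sum_{\{e,e'\}\subseteq h,\ e\ne e'}\ \sum_{i,j}t_{e,i,e',j}\,f_{e,i}f_{e',j}.$$
Here $t$ ranges over a small cube around $0$ on which all $\psi_h$ are positive. Let $P_t$ be the marginal of $P\prod_h\psi_h$ on $V(G)$.

Let $W\subseteq V(G)$. Since $S$ is stable, (2.1) gives
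$$P(x_W,x_S)=P(x_W)\prod_{e\in S}P(x_e\mid x_{W\cap N_H(e)}).$$
Therefore
$$P_t(x_W)=P(x_W)\prod_h\mathbb E_P[\psi_h\mid x_W], \tag{3.3}$$
and the factor of $h$ depends only on $x_{W\cap K_h}$. Taking $W=\emptyset$ shows that $P_t$ has total mass one. It has the same support as the marginal of $P$.

Let $u,v$ be nonadjacent in $G$. The matrix $P(x_u,x_v,z)$ has rank at most one. No $K_h$ contains both vertices, so each further factor in (3.3) only rescales rows or only rescales columns. Thus $P_t$ respects $G$.

For an edge of $H-S$, the rank requirement holds at $t=0$. For a new edge $uv$, there are $e,e'$ in one hub with $u\in N_H(e)$ and $v\in N_H(e')$. Since $e$ and $e'$ are simplicial, we have $v\notin N_H(e)$ and $u\notin N_H(e')$. In particular, $e\ne e'$.

Fix $Z$. As $P$ is anchored, there is a state $i$ for which
$$F(x_u)=\mathbb E_P[f_{e,i}\mid x_u,X_Z=0]$$
takes two values $F_1\ne F_2$ on states of positive conditional probability. Choose $j$ and $F'(x_v)$ in the same way for $e'$ and $v$. Let $t_{e,i,e',j}=\tau\ne0$ be the only nonzero parameter. Then
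$$P_t(x_u,x_v,X_Z=0)=P(x_u,X_Z=0)\,P(x_v\mid X_Z=0)\,\big(1+\tau F(x_u)F'(x_v)\big).$$
This matrix has a minor that is a positive multiple of $\tau(F_1-F_2)(F_1'-F_2')\neq0$. Genericity completes the proof. □

The lower bound comes from an orthogonal representation in the sense of Lovász (1979). It extends the classical argument for a binary middle variable.

**Lemma 3.4** *Suppose that $P$ realizes $G$ and $X_v$ has at most $r$ states. Then there are nonzero vectors $g_u\in\mathbb R^{r-1}$, for $u\in N(v)$, such that distinct nonadjacent vertices receive orthogonal vectors.*

**Proof:** Each $u\in N(v)$ is marginally dependent on $v$. So it has a state $y_u$ for which
$$g_u=P(X_u=y_u\mid X_v)-P(X_u=y_u)$$
is a nonzero function of $X_v$ with mean zero. The mean-zero functions form a Euclidean space of dimension at most $r-1$ under the inner product $\mathbb E[gg']$. If $u,w$ are nonadjacent, then $I_P(u,w\mid\{v\})$ and $I_P(u,w\mid\emptyset)$ give
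$$\mathbb E[g_ug_w]=P(y_u,y_w)-P(y_u)P(y_w)=0.\qquad\square$$

These lemmas give our main theorem.

**Theorem 3.1** *$r(G)\le3$ if and only if $G$ is a quasi-line graph.*

**Proof:** Suppose that $r(G)\le3$. The vectors of Lemma 3.4 lie in a plane. Divide them according to whether their direction modulo $\pi$ lies in $[0,\pi/2)$ or in $[\pi/2,\pi)$. No two vectors in one class are orthogonal, so each class is a clique. Hence $\theta(G)\le2$.

Conversely, let $G$ be quasi-line. By Theorem 2.2 and Lemmas 3.2 and 3.3, each component has an anchored realization with three states. Their product realizes $G$. □

In particular, one can decide whether $r(G)\le3$ in polynomial time, by testing whether the complement of each neighborhood is bipartite. The same lemmas show that every graph is realizable.

**Theorem 3.2** *Every graph has a strictly positive realization in which each $X_v$ has $\deg(v)+1$ states. If the graph is triangle-free, every realization gives each $X_v$ at least this many states.*

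**Proof:** First consider a star with center $c$ and leaves $1,\dots,m$. Let $X_c$ be uniform on $\{0,\dots,m\}$. Take the Helmert contrasts: $h_i(x)=1$ for $x<i$, $h_i(i)=-i$, and $h_i(x)=0$ for $x>i$. Given $X_c=x$, let the leaves be independent with
$$P(X_i=y\mid x)=\frac12\Big(1+(-1)^y\frac{h_i(x)}{m+1}\Big),\qquad y\in\{0,1\}.$$
For nonempty $I$, the product $\prod_{i\in I}h_i$ equals $h_{\min I}$ and has mean zero. Hence the marginals that omit $c$ are uniform. The marginals that contain $c$ factorize over edges. The center and a leaf are dependent in every context, so this is a strictly positive anchored realization.

For a general graph, take one star for each vertex $v$, with one leaf for each edge at $v$. Let the two leaves that correspond to an edge form a hub, and apply Lemma 3.3.

In a triangle-free graph, $N(v)$ is stable. Lemma 3.4 then gives $\deg(v)$ pairwise orthogonal nonzero vectors, which proves the lower bound. □

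## 3. Realization with bounded number of states

We next extend the ternary construction to larger $\theta(G)$. This requires two further lemmas and does not use Theorem 2.2.

**Lemma 3.5** *Let subgraphs $G_i$ cover all vertices and edges of $G$. Suppose that $G_i$ has a realization with $r_{i,v}$ states at $v$. Then $G$ has a realization with $\sum_{i:\,v\in V(G_i)}r_{i,v}$ states at $v$.*

**Proof:** Take independent realizations $Y^i$ of the $G_i$. Together they realize the disjoint union of the $G_i$. Independently for each $v$, choose a uniform index $J_v$ with $v\in V(G_{J_v})$, and put $X_v=(J_v,Y_v^{J_v})$.

A value $z$ of $X_Z$ specifies one copy of each vertex of $Z$ and a value $y$ of these copies. Up to a positive constant,
$$P\big((i,y_u),(j,y_v),z\big)=P(Y_u^i=y_u,\ Y_v^j=y_v,\ y).$$
If $uv\notin E$, no copy of $u$ is adjacent to a copy of $v$. When $P(y)>0$, the right side is then $P(Y_u^i=y_u,y)\,P(Y_v^j=y_v\mid y)$, so the matrix has rank at most one. If $uv$ is an edge of $G_i$, the submatrix with $j=i$ has rank at least two for some $y$. □

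The second lemma is an auxiliary graph-theoretic fact. We prove it in full but do not count it among our contributions.

**Lemma 3.6** *Let $k=\theta(G)\ge1$ and $m_0=(2k)^{12^k}$. The vertices and edges of $G$ are covered by induced subgraphs, each a union of two cliques, such that every vertex lies in at most $k^2m_0^4$ of them.*

**Proof:** Each $N[v]$ is covered by $k$ cliques, so it meets any stable set in at most $k$ vertices. We use three terms.

- A *$(d,m)$-comb* is a clique $T$ of size $m$ together with $d$-sets $J_s$, for $s\in T$, disjoint from $T$. The union of the $J_s$ is stable, and each vertex of $J_s$ has $s$ as its only neighbor in $T$.
- A family $\mathcal F$ of vertex sets is *$m$-sparse* if it contains all singletons, each member is covered by $km$ cliques, and each vertex lies in at most $m$ members.
- A clique $T$, or a comb on $T$, is *scattered* for $\mathcal F$ if no member contains two vertices of $T$.

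Put $m_k=2k$ and $m_d=m_{d+1}^{12}$. We show, for $d=k,\dots,0$, that some $m_d$-sparse family has no scattered $(d,m_d)$-comb.

For $d=k$, take the singletons. In a $(k,m_k)$-comb, the set $J_s$ and one other vertex of $T$ would form a stable set of $k+1$ neighbors of $s$, which is impossible.

Now let $\mathcal F$ be the family for $d+1$, and write $m=m_{d+1}\ge2k$ and $M=m^{12}$. As long as some $(d,M)$-comb $T_j$ is scattered for $\mathcal F\cup\{B_1,\dots,B_{j-1}\}$, add the set
$$B_j=\{w:\ |N[w]\cap T_j|\ge m^7\}.$$
The process stops because $T_j\subseteq B_j$. Each $B_j$ lies in $\bigcup_{s\in T_j}N[s]$, so it is covered by $kM$ cliques. Since $m+km^2\le M$, it remains to show that no vertex $w$ lies in $km^2$ of the sets $B_j$.

Suppose that some $w$ does. One of the $k$ cliques covering $N[w]$, say $D$, then satisfies $|D\cap T_j|\ge m^7/k$ for $m^2$ indices $j$. For these indices, independently choose a uniform $s_j\in D\cap T_j$ and a uniform $y_j\in T_j$. Put $J_j'=J_{s_j}\cup\{y_j\}$, where $J_{s_j}$ comes from the $j$th comb. Note that $|J'_j|\le k$. Consider four kinds of bad event.

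1. $y_j=s_j$. This has probability $1/M$.
2. For $i\ne j$, the vertices $s_i,s_j$ lie in a common member of $\mathcal F$. Since $T_j$ is scattered, at most $m$ choices of $s_j$ are bad. The probability is at most $km/m^7$.
3. For $i\ne j$, a vertex of $J_i'$ is equal or adjacent to a vertex of $J_{s_j}$. Each vertex of $J_i'$ excludes at most $k$ choices of $s_j$. The probability is at most $k^3/m^7$.
4. For $i<j$, $y_i\in N[y_j]$. At most one vertex of $T_j$ lies in $B_i$. The probability is therefore at most $1/M+(m^7-1)/M=m^{-5}$.

The total probability is at most
$$m^{-10}+\frac{km+k^3}{m^3}+\frac1{2m}\le2^{-10}+\frac38+\frac14<1.$$

Fix an outcome with no bad event. The $s_j$ are distinct and form a clique scattered for $\mathcal F$. The $J_j'$ are disjoint $(d+1)$-sets with stable union, and $J_j'\subseteq N(s_j)$. No $s_j$ lies in this union, because it has a neighbor there.

Each $s_i$ has neighbors in at most $k-1$ sets $J'_j$ with $j\ne i$. Join the indices $i$ and $j$ whenever this occurs. Any $q$ indices span at most $(k-1)q$ edges, so this graph is $(2k-1)$-colorable. It has a stable set of at least $m^2/(2k-1)\ge m$ indices. These give a $(d+1,m)$-comb scattered for $\mathcal F$, a contradiction. This completes the induction.

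Take the family for $d=0$. A maximal scattered subset of any clique has fewer than $m_0$ vertices, so the clique is covered by at most $m_0^2$ members. Partition each member into at most $km_0$ cliques, and let $\mathcal K$ be the family of all these cliques. Each vertex lies in at most $m_0$ of them. Each $N[v]$ is covered by a list $L(v)\subseteq\mathcal K$ of size at most $k^2m_0^3$.

For each unordered pair $K,K'\in\mathcal K$, possibly equal, take the subgraph induced on
$$\{u\in K:\ K'\in L(u)\}\ \cup\ \{v\in K':\ K\in L(v)\}.$$
It is a union of two cliques, and each vertex lies in at most $k^2m_0^4$ such subgraphs. If $u,v$ are equal or adjacent, choose $K\in L(v)$ containing $u$ and $K'\in L(u)$ containing $v$. The corresponding subgraph contains both. □

**Theorem 3.3** *If $k=\theta(G)\ge1$, then*
$$1+\log_3k\ \le\ r(G)\ \le\ (2k)^{5\cdot12^k}.$$
*Hence $r$ is bounded on a class of graphs if and only if $\theta$ is.*

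**Proof:** Group the vectors of Lemma 3.4 by their sign patterns in $\{-,0,+\}^{r-1}$. Two nonzero vectors with the same pattern have positive inner product, so each group is a clique. Thus $k\le3^{r(G)-1}$.

By Lemma 3.2, each subgraph in Lemma 3.6 has a ternary realization. Lemma 3.5 gives $r(G)\le3k^2m_0^4\le m_0^5$. □

# Chapter 4. Examples

## 1. Comparison with the clique cover number

The equality $r(G)=\theta(G)+1$ holds when $\theta(G)\le2$ and when $G$ is triangle-free. The next example shows that it can fail by a polynomial factor.

We use the following case of a theorem of Frankl and Rödl (1987). There is $\gamma>1$ such that, for all large $d$ divisible by $8$, every subset of $\{\pm1\}^d$ with no two points at Hamming distance $3d/4$ has size at most $(2/\gamma)^d$.

**Theorem 4.1** *There are $\varepsilon>0$ and graphs $G$ with $\theta(G)$ arbitrarily large and $r(G)\le\theta(G)^{1-\varepsilon}$.*

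**Proof:** Let $H$ have vertex set $\{\pm1\}^d$, where distinct $u,u'$ are nonadjacent exactly when $\langle u,u'\rangle=-d/2$. Covering its vertices takes at least $\gamma^d$ cliques. The sum of a stable set of size $q$ has squared norm $qd-q(q-1)d/2$, so $q\le3$. The vectors
$$w_u=\frac1d\Big(u,\sqrt{d/2}\Big)\in\mathbb R^{d+1}$$
are orthogonal for nonadjacent vertices.

Add a vertex $c$ adjacent to all of $H$. We realize the resulting graph as follows.

(1) Let $X_c$ be uniform on the $2d+2$ signed coordinate vectors.

(2) Orient each edge of $H$ by an independent fair coin.

(3) Each $u\in V(H)$ scans its edges in a fixed order and reports the first one that points away from it. If there is none, $u$ is a *sink*, and it reports an independent sign $s_u$ with mean $\langle w_u,X_c\rangle$.

Apart from the sign, a report prescribes the directions of certain edges at $u$. The probability of the unsigned reports on a set $W$ is therefore a product over edges, with each factor depending only on the ends of its edge. If $c\in W$, the marginal is this product multiplied by
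$$P(x_c)\prod_{\text{sinks }u\in W}\frac{1+s_u\langle w_u,x_c\rangle}{2}.$$
If $c\notin W$, we sum this expression over $x_c$. Whenever the edge product is nonzero, the sinks form a stable set, so there are at most three of them. Terms of degree one and three vanish by symmetry, and terms of degree two vanish by orthogonality. Only a factor $1/2$ for each sink remains. Thus every marginal factorizes over cliques.

To check dependence, let $uu'$ be an edge of $H$. Fix an orientation of the other edges in which all those at $u$ or $u'$ point toward these two vertices. Choose a value $z$ of $X_Z$ that is possible under it. Given $z$, either vertex can be a sink, but not both, so they are dependent. For an edge $uc$, choose $z$ compatible with $u$ being a sink. Every value of $X_c$ remains possible, and the mean of $s_u$ varies with $X_c$.

Let $G$ consist of $2^d$ copies of this graph that share only $c$. Then $\theta(G)\ge(2\gamma)^d$. Every vertex other than $c$ uses at most $2^d+1$ states, so Lemma 3.5 gives $r(G)\le(2d+2)2^d$. For large $d$, the claim holds with any fixed positive $\varepsilon<\log\gamma/\log(2\gamma)$. □

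## 2. Constraint-based learning of ANB

Let $X_0$ be the class variable. In an ANB, $X_0$ has no parents and is a parent of every feature. Kikuya's algorithm places $X_0$ in every conditioning set. We consider it with correct tests, removing an edge only when a test finds its ends independent.

**I-maps.** Suppose that $P$ realizes $G$. By Theorem 2.1, every ANB whose skeleton contains $G-X_0$ is an I-map. Conversely, every I-map contains these edges, since their ends are dependent given every set. One test per pair of features, given $X_0$ alone, determines $G-X_0$. Thus the I-map conclusion of Kikuya (2021, Theorem 3.1) holds for any acyclic orientation of the learned skeleton. Our results describe the scope of its hypothesis. For example, with ternary variables the possible true skeletons are exactly the quasi-line graphs.

**Faithfulness.** The same conclusion fails under faithfulness, through the familiar effect of conditioning on a common descendant (Richardson & Spirtes, 2002). Take $X_1\to X_2\to X_3\to X_4$ together with $X_1\to X_0\leftarrow X_4$. The learned feature skeleton is a four-cycle. Given $X_0$, opposite vertices are independent only when both remaining features are also given. Every acyclic orientation has a sink, and it d-separates the two feature neighbors of that sink by a set that contains $X_0$ and omits the sink. Hence no orientation is an I-map.

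**Number of parameters.** Assumption 2.1 as stated does not give the minimum-parameter conclusion of Kikuya (2021, Theorem 3.2). Let the features form a star with $m\ge2$ leaves, and let $X_0$ be adjacent to all of them. Theorem 3.2 of the present paper gives a strictly positive realization with ternary leaves and $m+2$ states at the center.

Any two leaves are separated by $\{X_0\}$, so the collider rule directs all star edges into the center. The feature tables then have
$$2m+(m+1)3^m$$
parameters per class. Directing the star edges outward also gives an I-map, and it has only
$$(m+1)+2m(m+2)$$
parameters per class. The learned ANB is therefore exponentially larger than necessary.

# Chapter 5. Conclusion

We studied the number of states needed for a Bayesian network to have the same skeleton in every variable order. Three states allow exactly the quasi-line graphs. Boundedly many states allow exactly the classes whose neighborhoods have bounded clique covers. A triangle-free graph needs exactly one more state than its maximum degree.

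Two questions remain open. First, the bounds of Theorem 3.3 are far apart, and we have no exact characterization for four states. Theorem 4.1 shows that the general answer is not $\theta(G)+1$. Second, our ternary construction has zero probabilities whenever an exclusive block has more than one vertex. We have not determined which quasi-line graphs have strictly positive ternary realizations.
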